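# NONMONOTONE CONVERGENCE BY A COMPACTNESS ARGUMENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hendrata and Subramanian studied Armijo searches whose reference value is an arithmetic mean, a geometric mean (of positive values) or a moving median of past function values. We give one short proof of their convergence theorem for all three rules. We keep their compact level set and their two bounds on the search directions, but need only a continuous gradient instead of a Lipschitz one. For the means, their proof tacitly uses bounded weights. Ours requires only that the weights be bounded along a set of indices with bounded gaps, and we show that the theorem is false for every other sequence of weights.

**AMS Subject Classification:** 90C30, 65K05

**Key Words:** Armijo line search, nonmonotone line search, relaxing function, stationary point

## 1. Introduction

Consider the unconstrained problem

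$$\min_{x\in\mathbb R^n} f(x),$$

and an iteration $x_{k+1}=x_k+\lambda_kp_k$ along descent directions $p_k$. A backtracking search reduces the stepsize $\lambda_k$ until

$$f(x_k+\lambda_kp_k)<R_k+\delta\lambda_k\nabla f(x_k)^Tp_k, \tag{1.1}$$

where $\delta\in(0,1)$ and $R_k$ is a reference value. Armijo's rule [1] has $R_k=f(x_k)$. Grippo, Lampariello and Lucidi [2] allowed $f$ to increase by taking for $R_k$ the largest of several recent values, and Zhang and Hager [3] used a running average. Hendrata and Subramanian [4] call such choices *relaxing functions*. Their main result [4, Theorem 2.2] asserts that, for an arithmetic mean, a geometric mean and a moving median, the method is well defined, stays in the initial level set, and has only stationary limit points.

The proof in [4] treats the three rules separately. For the median it follows [2], starting at an index where $R_k$ is attained and showing by backward induction that the preceding steps tend to zero. This induction is still in use for the maximum rule, as in [5, Lemma 3.7]. The shortest earlier route known to us is to adapt Dai's analysis [6] of the maximum rule (see also [7]). It finds a small gradient in each block of iterations and then uses Lipschitz continuity to bound the growth of the gradients in between. The unified treatment of Grapiglia and Sachs [8, Corollary 3.2] applies to reference values between $f(x_k)$ and a moving maximum. It relies on an earlier argument for the convergence of the function values, and concludes that $\liminf\|\nabla f(x_k)\|=0$.

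Our purpose is to replace these arguments by one observation. Let $R_k\downarrow L$, and pass to the limit in a block of consecutive iterates. In the limiting block, *a stationary point is followed by itself, and any other point is followed by a point where $f<L$.* A block that starts at a nonstationary point therefore drops below $L$ and stays there. This pulls the reference value below its own limit, which is impossible. Taking limits of successive iterates, and using a locally uniform decrease, are classical devices for monotone methods, found in Zangwill [9] and Polak [10].

Section 2 contains the complete proof. For the two means we impose a condition on the weights which is absent from the statement in [4], but is weaker than what the proof there uses. Section 3, which the convergence proof does not need, shows that this condition is necessary. Section 4 compares the proofs.

The norm is Euclidean. We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. The symbol □ closes a proof.

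## 2. The Generalized Armijo Algorithm and Its Convergence

Given weights $\alpha_k\ge0$ and an odd integer $M\ge1$, the three relaxing functions are as follows.

1. The *arithmetic mean*:
$$R_0=f_0,\qquad R_{k+1}=\frac{\alpha_kR_k+f_{k+1}}{1+\alpha_k}. \tag{2.1}$$

2. The *geometric mean*, for which all $f_k$ are assumed positive:
$$R_0=f_0,\qquad R_{k+1}=\big(R_k^{\alpha_k}f_{k+1}\big)^{1/(1+\alpha_k)}. \tag{2.2}$$

3. The *median*, with the monotone start $R_k=f_k$ for $k<M-1$:
$$R_k=\operatorname{median}\{f_{k-M+1},\dots,f_k\},\qquad k\ge M-1. \tag{2.3}$$

Put $k_0=0$ for the means and $k_0=M-1$ for the median. Our condition on the weights is that, for some integer $N\ge1$,

$$\min\{\alpha_k,\dots,\alpha_{k+N-1}\}\le N\qquad\text{for all }k\ge0. \tag{W}$$

### 2.1. Remarks

1. The recursions (2.1) and (2.2) are the definitions of the means used in the proofs and computations of [4]; see (2.5) and (2.6) there.

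2. Every bounded sequence of weights satisfies (W). Boundedness is used without mention in [4], for instance in passing from $\lambda_kg_k^Tp_k/(1+\alpha_k)\to0$ to $\lambda_kg_k^Tp_k\to0$.

The following property is [4, Theorem 2.1]. We prove it afresh, replacing the case analysis for the median by a count.

**Theorem 2.1.** *For each of* (2.1)–(2.3), *if $k\ge k_0$ and $f_{k+1}<R_k$, then $f_{k+1}\le R_{k+1}\le R_k$.*

*Proof.* A weighted arithmetic or geometric mean of two numbers lies between them. In (2.3), more than half of the $M$ entries are $\le R_k$, and more than half are $\ge f_{k+1}$. Replacing the oldest entry by $f_{k+1}$ preserves both majorities, since $f_{k+1}$ belongs to both. □

**Algorithm 2.1.** (Generalized Armijo Algorithm [4])

(i) Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable on an open set $D$, and let $S=\{x: f(x)\le f(x_0)\}$ be a compact subset of $D$.

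(ii) Fix $\delta\in(0,1)$, $\bar\lambda\in(0,1]$, $c_1,c_2>0$ and one of the rules (2.1)–(2.3).

(iii) If $g_k=0$, stop. Otherwise take any $p_k$ with
$$g_k^Tp_k\le-c_1\|g_k\|^2,\qquad \|p_k\|\le c_2\|g_k\|. \tag{2.4}$$

(iv) Let $\lambda_k$ be the largest of the numbers $2^{-j}\bar\lambda$, $j=0,1,\dots$, that satisfies (1.1), and put $x_{k+1}=x_k+\lambda_kp_k$.

In [4] it is also assumed that $D$ is convex and that $g$ is Lipschitz on $D$. We use neither assumption.

**Theorem 2.2.** (Convergence Theorem) *Algorithm 2.1 is well defined and $\{x_k\}\subset S$. If $R_k$ is the median, or is either mean with weights satisfying* (W), *then $\nabla f(x^*)=0$ at every limit point $x^*$ of $\{x_k\}$.*

*Proof.* We begin with the standard Armijo estimate in local form. *Every $y\in D$ with $g(y)\ne0$ has a neighborhood $U$ and a number $\varepsilon>0$, independent of $k$, such that*

$$x_k\in U,\quad f_k\le R_k\quad\Longrightarrow\quad\lambda_k\text{ exists and }f_{k+1}<R_k-\varepsilon. \tag{2.5}$$

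By continuity of $g$, there are $a,b>0$ and a ball $B\subset D$, with center $y$ and radius $2r$, such that for all $x,\xi\in B$,

$$a\le\|g(x)\|\le b,\qquad c_2\|g(\xi)-g(x)\|<(1-\delta)c_1\|g(x)\|.$$

Fix a trial step $\tau=2^{-j}\bar\lambda\le r/(c_2b)$. If $\|x_k-y\|<r$, the segment from $x_k$ to $x_k+\tau p_k$ lies in $B$. By the mean value theorem and (2.4), for some $\xi$ on this segment,

$$f(x_k+\tau p_k)-f_k=\tau g(\xi)^Tp_k<\tau\big[g_k^Tp_k+(1-\delta)c_1\|g_k\|^2\big]\le\delta\tau g_k^Tp_k.$$

If also $f_k\le R_k$, then $\tau$ satisfies (1.1). Hence $\lambda_k\ge\tau$, and (2.5) holds with $\varepsilon=\delta\tau c_1a^2$.

*The algorithm is well defined.* If $f_k\le R_k\le f_0$ and $g_k\neq0$, then (2.5) with $y=x_k$ produces $x_{k+1}$ with $f_{k+1}<R_k$. The first $k_0$ steps are monotone, so $f_{k_0}\le R_{k_0}\le f_0$. From then on Theorem 2.1 gives, inductively,

$$f_{k+1}\le R_{k+1}\le R_k\le f_0.$$

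Thus the iterates exist and lie in $S$. If the algorithm stops, it does so at a stationary point. Otherwise $\{R_k\}_{k\ge k_0}$ is nonincreasing and bounded below by $\min_Sf$, so it has a limit $L$.

*Limit points are stationary.* Suppose that $x^*$ is a limit point with $g(x^*)\ne0$. Take $N=M$ for the median, and $N$ as in (W) for the means. Since $S$ is compact, there is an infinite set $K$ of indices along which

$$(x_k,x_{k+1},\dots,x_{k+N})\to(y_0,y_1,\dots,y_N)\in S^{N+1},\qquad y_0=x^*.$$

For each $j<N$ there are two possibilities.

- If $g(y_j)\ne0$, then $f(y_{j+1})<L$, by passing to the limit in (2.5) with $y=y_j$.
- If $g(y_j)=0$, then $y_{j+1}=y_j$, because $\|x_{k+j+1}-x_{k+j}\|\le c_2\|g_{k+j}\|\to0$ along $K$.

The first possibility holds for $j=0$, and both preserve the inequality $f<L$. So $f(y_1),\dots,f(y_N)<L$, and there is a number $\mu<L$ with

$$f_{k+1},\dots,f_{k+N}\le\mu\qquad\text{for all large }k\in K. \tag{2.6}$$

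For the median, (2.6) gives $R_{k+N}\le\mu<L$, a contradiction. For the means, let $h$ be the identity in case (2.1) and the logarithm in case (2.2), where $\mu>0$ by (2.6). By (W), choose $i=i(k)\in\{k,\dots,k+N-1\}$ with $\alpha_i\le N$. The recursion gives

$$0<h(L)-h(\mu)\le h(R_{i+1})-h(f_{i+1})=\alpha_i\big[h(R_i)-h(R_{i+1})\big].$$

The right side tends to $0$ along $K$, again a contradiction. □

## 3. Necessity of the Condition on the Weights

We now show that (W) excludes no sequence of weights for which [4, Theorem 2.2] is true. As in the examples of Cartis, Gould and Toint [11], we prescribe the iterates first and then fit a function to them.

**Theorem 3.1.** *Suppose that the weights $\alpha_k\ge0$ violate* (W) *for every $N$. Then there is a function $f\ge1$ on $\mathbb R^3$, with Lipschitz gradient and compact level sets, such that for each of* (2.1) *and* (2.2) *some run of Algorithm 2.1 has a nonstationary limit point.*

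*Proof.* Put $w_k=1/(1+\alpha_k)$. For each $m\ge1$, (W) fails with $N=4^m\ge2m+1$. Hence there is $n_m>m$ such that $w_k\le4^{-m}$ whenever $|k+1-n_m|\le m$. For $k\ge0$ define

$$t_k=\tfrac14\sup_{m\ge1}2^{-|k-n_m|},\qquad s_k=\sup_{m\ge1}\min\{2^{-m},2^{-|k-n_m|}\}.$$

The ratios $t_{k+1}/t_k$ and $s_{k+1}/s_k$ lie in $[\frac12,2]$. Also $t_k\le\frac14=t_{n_m}$, $s_0=4t_0$, and $\sum_ks_k\le\sum_m(2m+3)2^{-m}<\infty$. Comparing the two suprema term by term gives

$$4\sqrt{w_k}\;t_{k+1}\le s_{k+1}. \tag{3.1}$$

*The function.* Let $z_k=\sum_{j\ge k}s_j$, so that $z_k\downarrow0$. Define $\phi:\mathbb R\to\mathbb R$ by $\phi(0)=3$ and

$$\phi'(z)=z\ \ (z\le0),\qquad\phi'(z_k)=s_k,\qquad\phi'(z)=s_0\ \ (z\ge z_0),$$

with $\phi'$ affine on each $[z_{k+1},z_k]$. Since $|s_k-s_{k+1}|\le s_k=z_k-z_{k+1}$ and $s_k\to0$, the function $\phi'$ is Lipschitz with constant $1$. Moreover $\phi\ge3$, and the numbers $\phi_k=\phi(z_k)$ satisfy $\phi_k-\phi_{k+1}\ge s_k^2/2$. Put

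$$f(u,v,z)=u^2-v^2+2\big(\max\{|v|-1,0\}\big)^2+\phi(z).$$

Then $f\ge1$, its gradient is Lipschitz, and $f(x)\to\infty$ as $\|x\|\to\infty$.

*The directions.* Let $x_k=\big((-1)^kt_k,\sqrt2\,t_k,z_k\big)$ and $p_k=x_{k+1}-x_k$. Direct computation gives

$$f_k=\phi_k-t_k^2,\qquad\|g_k\|^2=12t_k^2+s_k^2,\qquad\|p_k\|^2\le11t_k^2+s_k^2,$$

and $-g_k^Tp_k=6t_kt_{k+1}-2t_k^2+s_k^2$. Consequently

$$t_k^2+s_k^2\le-g_k^Tp_k\le5t_{k+1}^2+s_k^2, \tag{3.2}$$

and (2.4) holds with $c_1=\frac1{12}$ and $c_2=1$.

*The stepsizes.* Take $\bar\lambda=1$ and $\delta=\frac15$. We show by induction that $R_k\ge\phi_k-s_k^2/8$ and that every unit step is accepted. To start, $R_0=\phi_0-s_0^2/16$. If the bound holds at $k$, then $R_k\ge\phi_{k+1}+\frac38s_k^2$. By (3.2),

$$R_k-f_{k+1}\ge t_{k+1}^2+\tfrac38s_k^2>-\delta g_k^Tp_k,$$

so $\lambda_k=1$. Now put $q=t_{k+1}^2/\phi_{k+1}\le\frac12$, and note that $(1-q)^{w_k}\ge e^{-2qw_k}\ge1-2qw_k$. The arithmetic mean is at least the geometric mean, so for either rule

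$$R_{k+1}\ge R_k^{1-w_k}f_{k+1}^{w_k}\ge\phi_{k+1}(1-q)^{w_k}\ge\phi_{k+1}-2w_kt_{k+1}^2\ge\phi_{k+1}-\tfrac18s_{k+1}^2,$$

where the last step is (3.1). This completes the induction.

Thus $\{x_k\}$ is a run of the algorithm. The subsequence $\{x_{n_m}\}$ has a limit point $(\pm\frac14,\frac{\sqrt2}4,0)$, at which $\partial f/\partial u=\pm\frac12\ne0$. □

In particular, [4, Theorem 2.2] fails for the equally weighted means of $f_0,\dots,f_k$, which correspond to $\alpha_k=k+1$. The constant weights used in the computations of [4] satisfy (W).

## 4. Concluding Remarks

The proof of Theorem 2.2 uses the mean value theorem once and compactness once. Unlike the proof in [4], it does not first establish $\lambda_kg_k^Tp_k\to0$ rule by rule. It never locates the index at which the median is attained, so the nested indices and the backward induction disappear, along with the forcing functions.

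Compared with the route through [6], it dispenses with the selection of an index in each block, with a stepsize bound valid for the whole run, and with the growth estimate for consecutive gradients. The last two are where Lipschitz continuity enters, which is why that hypothesis can be dropped. Such estimates remain useful for rates of convergence, which our argument does not provide.

Finally, [4, Section 4] proposes replacing the median by the $r$-th smallest of the last $M$ values, for a fixed $r$. The same proof applies. In Theorem 2.1, the two majorities become at least $r$ entries $\le R_k$ and at least $M-r+1$ entries $\ge f_{k+1}$, and nothing else changes. The choice $r=M$ is the maximum rule of [2] with fixed memory and a monotone start.

## References

[1] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, *Pacific Journal of Mathematics*, **16** (1966), 1-3.

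[2] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM Journal on Numerical Analysis*, **23** (1986), 707-716.

[3] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM Journal on Optimization*, **14** (2004), 1043-1056.

[4] M. Hendrata, P.K. Subramanian, Nonmonotone convergence and relaxing functions, *International Journal of Pure and Applied Mathematics*, **83** (2013), 349-364.

[5] P. Liu, B. Mordukhovich, H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320 (2026).

[6] Y.H. Dai, On the nonmonotone line search, *Journal of Optimization Theory and Applications*, **112** (2002), 315-330.

[7] B. Azmi, M. Bernreuther, On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems, arXiv:2303.01878 (2023).

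[8] G.N. Grapiglia, E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, *Numerical Algorithms*, **87** (2021), 779-796. Numbering as in arXiv:1911.06072.

[9] W.I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs (1969).

[10] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York (1971).

[11] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM Journal on Optimization*, **20** (2010), 2833-2852.
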